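# The Price of Skipping the Eigen-Decomposition: Sharp Error Rates for Low-Rank Linearized and Reduced SVMs

Claude

*Autonomous unpublished manuscript*

***Abstract*— The low-rank linearized support vector machine (LLSVM) trains a linear SVM on the kernel values at $k$ landmarks, after whitening them with the landmark kernel matrix. The reduced SVM (RSVM) skips the whitening. We determine what this shortcut costs in the worst case. Consider a kernel bounded by one, $n$ samples from a distribution with margin $1/B$, uniformly sampled landmarks, and the hinge loss with optimal regularization. If $B$ exceeds a constant, $n\gtrsim B^2\log^3 n$, and $B^2\le k\le n/2$, the worst-case expected error is $\Theta(B^2/k)$ for LLSVM and $\Theta(B^2/k+(B^2/n)^{2/3})$ for RSVM. Whitening thus improves the order of the worst-case error exactly when $k\gg(Bn)^{2/3}$. We also find the sharp rate for every intermediate power of the whitening matrix. The lower bound uses the Gaussian kernel in growing dimension. A second example, with a linear kernel and constant margin, shows that the exponent $2/3$ persists for every rule that selects landmarks among the training inputs, even one that may query $n^{2/3}$ labels.**

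***Index Terms*— Large-scale learning, lower bounds, Nyström method, reduced support vector machine.**

## I. Introduction

A kernel SVM becomes much cheaper when its classifier is restricted to the span of a few landmarks. Lan *et al.* [1] implement this restriction with the Nyström method [2]. Their LLSVM passes the features $\mathbf K_{rz}\mathbf U_z\Lambda_z^{-1/2}$ to a linear solver. Here $\mathbf K_{rz}$ holds the kernel values between training samples and landmarks, and $\mathbf K_{zz}=\mathbf U_z\Lambda_z\mathbf U_z^\top$ is the landmark kernel matrix. Computed directly, this whitening takes $O(k^3+nk^2)$ operations.

The older RSVM [3], [4] drops $\mathbf K_{zz}$ from the regularizer, which amounts to training on $\mathbf K_{rz}$ itself. Lan *et al.* show that LLSVM solves exactly the problem that RSVM simplifies, and they state that the simplification costs accuracy. They do not quantify the cost.

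Although the Nyström method has a detailed statistical theory [5], [6], that theory concerns the whitened features. For raw kernel values, it is known that an accurate linear classifier exists [7] and that its margin can be small [8], [9]. With standard generalization bounds, these results give sample sizes $\widetilde O(B^2/\epsilon^2)$ and $\widetilde O(B^4/\epsilon^3)$ for error $\epsilon$. They leave open whether the classifier that RSVM returns is actually worse than that of LLSVM.

In this paper, we settle the worst-case comparison. First, we prove that RSVM reaches expected error $\epsilon$ with $O(B^2/\epsilon^{3/2})$ samples. Second, we construct a Gaussian-kernel problem that matches this bound, for large $B$ and $n\gtrsim B^2\log^3n$, however the number of uniform landmarks and the regularization are tuned. Both results extend to partial whitening, and the map of [1] is the only member of this family with rate $1/n$. Last, we show that a better choice of landmarks among the training inputs, made with few or no labels, cannot replace whitening.

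## II. A Family of Linearized SVMs

Let $\kappa(x,x')=\langle\psi(x),\psi(x')\rangle$ be a kernel with $\kappa(x,x)\le1$. The samples $(x_i,y_i)$, $i\le n$, are i.i.d. with $y_i=\pm1$, and $\mathrm{err}(f)=\Pr[yf(x)\le0]$. A distribution has *margin* $1/B$ if $y\langle w^*,\psi(x)\rangle\ge1$ almost surely for some $\|w^*\|\le B$. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

Let $z_1,\dots,z_k$ be landmarks, possibly repeated. We call them *uniform* if they are the first $k$ training inputs. Keeping only the positive eigenvalues in $\Lambda_z$, we consider the kernel maps

$$\mathbf F_p=\mathbf K_{rz}\mathbf U_z\Lambda_z^{-(1-p)/2},\qquad 0\le p\le1 .$$

The case $p=0$ is LLSVM, and $p=1$ is RSVM up to an isometry. On $\mathbf F_p$ we train a linear SVM with the hinge loss and a penalized bias, as in [1, eqs. (24), (25)].

Put $T=\sum_j\psi(z_j)\psi(z_j)^\top$. All powers of $T$, including $T^0$, act on its range and vanish on the orthogonal complement. The singular value decomposition $[\psi(z_1),\dots,\psi(z_k)]=V\Lambda_z^{1/2}\mathbf U_z^\top$ shows that the feature vector of $x$ is $\Lambda_z^{p/2}V^\top\psi(x)$. The trained classifier $f=\langle w,\psi(\cdot)\rangle+b$ therefore solves

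$$\min_{w\in\operatorname{range}T,\ b}\ \tfrac12\Omega(w)+\tfrac12b^2+C\sum_i\big(1-y_if(x_i)\big)_+,\qquad \Omega(w)=\langle w,T^{-p}w\rangle. \tag{1}$$

By the Karush–Kuhn–Tucker (KKT) conditions,

$$f(x)=\sum_i\alpha_iy_iG(x_i,x),\qquad G(x,x')=1+\langle\psi(x),T^p\psi(x')\rangle, \tag{2}$$

where $0\le\alpha_i\le C$, with $\alpha_i=C$ if $y_if(x_i)<1$ and $\alpha_i=0$ if $y_if(x_i)>1$.

*Proposition 1:* The following statements hold for every $C>0$.

1. The sum $\sum_i\alpha_i$ is at most twice the optimal value of (1).
2. For every vector $u$, we have $\langle w,u\rangle^2\le\Omega(w)\langle u,T^pu\rangle$.
3. If $w_0=\sum_j\mu_j\psi(z_j)$ satisfies $y_i\langle w_0,\psi(x_i)\rangle\ge1$ for all $i$, then $\Omega(w)\le\|w_0\|^{2-2p}\|\mu\|^{2p}$.
4. Suppose that $\kappa\ge0.9$ on a set containing the landmarks and training inputs. If the positive samples with $f(x_i)<1$ are more than twice as many as the negative samples, then $f>0$ on the whole set.

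*Proof:* By duality, $\sum_i\alpha_i$ equals the optimal value plus $(\Omega(w)+b^2)/2$. This gives part 1. Part 2 is the Cauchy–Schwarz inequality.

In part 3, optimality gives $\Omega(w)\le\Omega(w_0)$. Hölder's inequality in the eigenbasis of $T$ gives $\Omega(w_0)\le\|w_0\|^{2-2p}\langle w_0,T^{-1}w_0\rangle^p$, and $\langle w_0,T^{-1}w_0\rangle\le\|\mu\|^2$.

For part 4, note that $k^{p-1}T\preceq T^p\preceq k^pI$. Hence $\langle\psi(x),T^p\psi(x)\rangle\ge0.81k^p$ on the set. Since $\|\psi(x)-\psi(x')\|^2\le0.2$, polarization gives $\langle\psi(x),T^p\psi(x')\rangle\ge0.71k^p$. Thus $G$ lies between $(1+k^p)/2$ and $1+k^p$, and the claim follows from (2). □

The rate that we will establish is

$$\epsilon_p=(B^2/n)^{\frac{1+p}{1+2p}} .$$

## III. Upper Bound on the Classification Error

Skipping the whitening can shrink the margin. It also makes the spectrum of the features decay faster, and the next result turns that decay into a gain. Call index $i$ a *leave-one-out error* if the classifier trained without sample $i$, with the same landmarks and the same $C$, errs on that sample.

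*Proposition 2:* For any sample and any landmarks, let $A=\sum_i\alpha_i$. The number of leave-one-out errors is at most

$$2A/C+2\big((k+1)^pA\big)^{1/(1+p)} .$$

*Proof:* Put $S=T\oplus1$, $a_i=y_i(\psi(x_i),1)$, and $u_i=S^{p/2}a_i$. Problem (1) is an SVM without bias whose solution is $v=\sum_j\alpha_ju_j$. Let $v^{(i)}=\sum_{j\ne i}\alpha_j^{(i)}u_j$ be the solution without sample $i$.

At most $2A/C$ indices have $\alpha_i>C/2$. Let $J$ consist of the other leave-one-out errors, and put $N=|J|$. For $i\in J$ we have $\alpha_i>0$, since otherwise $v^{(i)}=v$ and $\langle v,u_i\rangle\ge1$. Hence $\langle v,u_i\rangle=1$. Set $d_i=v-v^{(i)}$ and $D_{ij}=\langle d_i,u_j\rangle$. Then $D_{ii}\ge1$ and

$$\|d_i\|^2=\alpha_iD_{ii}+\sum_{j\ne i}(\alpha_j-\alpha_j^{(i)})D_{ij}.$$

By the KKT conditions, a larger margin never has a larger multiplier, so every term of the sum is nonpositive. If $j\in J$, then $D_{ij}>0$ forces $\alpha_j^{(i)}=C$, and $D_{ij}<0$ forces $\alpha_j^{(i)}=0$. Since $\alpha_j\le C/2$, the corresponding term is at most $-\alpha_j|D_{ij}|$. Therefore

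$$\|d_i\|^2+\sum_{j\in J\setminus\{i\}}\alpha_j|D_{ij}|\le\alpha_iD_{ii}. \tag{3}$$

The matrix $H=(D_{ij}/D_{ii})_{i,j\in J}$ has trace $N$. By (3), the similar matrix $(H_{ij}\alpha_j/\alpha_i)$ has absolute row sums at most 2. All eigenvalues $\lambda_j$ of $H$ thus have modulus at most 2.

Let $q=2/(2+p)$, and let $\|\cdot\|_q$ denote the $\ell_q$ quasi-norm of the singular values. Weyl's inequality $\sum_j|\lambda_j|^q\le\|H\|_q^q$ [10] gives

$$N\le\sum_j|\lambda_j|\le2^{1-q}\|H\|_q^q .$$

On the other hand, $H=X^\top S^{p/2}Y$, where $X$ has columns $d_i/D_{ii}$ and $Y$ has columns $a_i$, $i\in J$. We have $\|X\|_2^2\le A$ by (3), $\|Y\|_2^2\le2N$, and $\operatorname{tr}S\le k+1$. Hölder's inequality for singular values holds for all positive exponents, by Horn's product inequality [10]. Since $1/q=1/2+p/2+1/2$, it yields

$$\|H\|_q\le\|X\|_2\,\|S^{p/2}\|_{2/p}\,\|Y\|_2\le\sqrt{2NA(k+1)^p}.$$

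Combining the last two displays gives $N^{1+p}\le2^{1+p}(k+1)^pA$. □

*Theorem 1:* Let $p\in[0,1]$, and use $1\le k\le n/2$ uniform landmarks. Suppose that $\|w^*\|\le B$ and $\mathbb E(1-y\langle w^*,\psi(x)\rangle)_+=\eta$. For a value of $C$ that depends only on $n,k,B,p$,

$$\mathbb E\,\mathrm{err}(f)\lesssim\eta+B^2/k+\epsilon_p .$$

*Proof:* Set

$$\delta=\max\{\epsilon_p,B^2/k\},\qquad\lambda=k\delta/B^2\ge1,\qquad C=\frac{B^2}{\lambda^pn\delta}.$$

Add an independent sample with index $n+1$, and train on all $n+1$ samples. The samples with $i>k$ are exchangeable given the landmarks. So $\mathbb E\,\mathrm{err}(f)$ is at most $2/n$ times the expected number of leave-one-out errors.

We bound $A$ through the vector $w_\lambda=T(T+\lambda I)^{-1}w^*$ and its residual $r=w^*-w_\lambda$. The spectral theorem gives

$$\Omega(w_\lambda)\le B^2\lambda^{-p}=Cn\delta,\qquad\sum_{j\le k}\langle r,\psi(z_j)\rangle^2\le\lambda B^2/4. \tag{4}$$

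For $i>k$, let $r'$ be the residual obtained when $x_i$ is added to the landmarks. By the Sherman–Morrison formula,

$$\langle r,\psi(x_i)\rangle=\big(1+\langle\psi(x_i),(T+\lambda I)^{-1}\psi(x_i)\rangle\big)\langle r',\psi(x_i)\rangle,$$

and the first factor is at most 2. Apply (4) to the $k+1$ exchangeable landmarks that define $r'$. This gives $\mathbb E\langle r,\psi(x_i)\rangle^2\le\lambda B^2/k=\delta$. For $i\le k$, the same bound follows directly from (4) and symmetry.

For all real $a,a'$ we have $(1-2a+2a')_+\le2(1-a)_++a'^2$. So $2w_\lambda$ has expected hinge loss at most $2\eta+\delta$ on each sample. Proposition 1(1) now gives

$$\mathbb EA\le4Cn\delta+2C(n+1)(2\eta+\delta)\le8Cn(\eta+\delta).$$

Because $\delta\ge\epsilon_p$, we also have $k^pCn\delta=B^{2+2p}\delta^{-p}\le(n\delta)^{1+p}$. Hence $(k^p\,\mathbb EA)^{1/(1+p)}\lesssim n(\eta+\delta)$. By Jensen's inequality, both terms in Proposition 2 have expectation $O(n(\eta+\delta))$. □

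## IV. A Matching Lower Bound for the Gaussian Kernel

When $p>0$, directions shared by few landmarks are expensive. In the following example, such directions determine the label. Cheaper directions fit the negative training samples individually but do not help on new ones.

*Theorem 2:* There are absolute constants $c_0,c_1>0$ with the following property. Let $p\in[0,1]$, $B\ge c_1$, and $n\ge2$ with $n\ge c_1B^2\log^3n$. For the kernel $\exp(-\|x-x'\|^2/100)$, there is a distribution on $\{0,1\}^d\times\{\pm1\}$, with $d=O(n\epsilon_p)$ and margin $1/B$, such that with probability at least $1/2$ uniform landmarks give

$$\mathrm{err}(f)\ge c_0\epsilon_p\qquad\text{for all }1\le k\le n\text{ and all }C>0 .$$

*Proof:* We use a small absolute constant $\theta\le1/4$, fixed in step 5. The constants hidden in $\lesssim$ do not depend on $\theta$, and $c_1$ is chosen after $\theta$. Put

$$L=\lfloor B^2/250\rfloor,\qquad\rho=(L/n)^{\frac{1+p}{1+2p}}\asymp\epsilon_p,\qquad m=\rho n,\qquad M=\lceil100m\rceil .$$

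For large $c_1$ we have $\rho\le1/4$ and $m\ge L\ge1/\theta$. Also,

$$(m/L)^{1+p}\rho^p=1. \tag{5}$$

*1) The distribution:* Identify binary vectors with sets of coordinates. There is one coordinate $0$, there are $L$ positive and $L$ negative *type* coordinates, and there are two sets $V_1,V_2$ of $M$ *vertex* coordinates each.

- With probability $(1-\rho)/3$ each, the input is $\emptyset$, $\{0\}$, or $\{0,j\}$ with $j$ a uniform vertex. Its label is $+1$.
- With probability $\rho$, the input is a *rare* point $\{a,i,j\}$, with $(i,j)$ uniform in $V_1\times V_2$. Independently, the label is $-1$ with probability $\theta$, and $a$ is a uniform type of the same sign as the label.

Let $t=e^{-1/100}$ and $s=\sqrt{1-t^2}$. Then $\kappa(S,S')=t^{|S\triangle S'|}\ge t^6>0.9$ on the support. With orthonormal vectors $e_R$ indexed by sets, a feature map is

$$\psi(S)=\sum_{R\subseteq S}t^{|S\setminus R|}s^{|R|}e_R .$$

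The vector $w^*=t^{-3}\big(e_\emptyset-(2t/s)\sum_{a\text{ negative}}e_{\{a\}}\big)$ satisfies $y\langle w^*,\psi(S)\rangle=t^{|S|-3}\ge1$. Since $t^2/s^2\le50$, its squared norm is at most $250L\le B^2$.

*2) A typical sample:* Let $k_0=L/(200\rho)$. We claim that the following events hold together with probability at least $1/2$.

- (a) For every $k$, at most $100\rho k$ of the first $k$ samples are rare.
- (b) For every $k\ge k_0$, the first $k$ samples contain $\emptyset$ and $\{0\}$ at least $k/8$ times each, and every $\{0,j\}$ at least $k/(16M)$ times. Each vertex lies in at most $2k/M$ of them.
- (c) There are at most $100\theta m$ negative samples. There is a set $\mathcal D$ of at least $m/4$ positive rare samples in which each vertex occurs at most once and each type at most $100m/L$ times.
- (d) Some $g\in\mathbb R^{V_1\cup V_2}$ with $\|g\|^2\le300\theta m$ has $g_i+g_j=1$ on every negative sample $\{a,i,j\}$, and $g_i+g_j=0$ on every positive rare sample.

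Event (a) fails with probability at most $0.01$, by Doob's inequality for the reverse martingale of sample means. For (b), note that $k_0/M\asymp(n/L)^{1/(1+2p)}\ge(n/L)^{1/3}$, which is at least a large multiple of $\log n$. Chernoff's inequality and a union bound give failure probability at most $0.01$.

For (c), the bound on negative samples fails with probability at most $0.01$. There are at least $m/2$ positive rare samples, except with probability $0.01$. Discard every rare sample that shares a vertex with another rare sample, or whose type occurs more than $100m/L$ times. The expected number discarded is at most

$$m\Big(\frac{2m}M+\frac{1+m/L}{100m/L}\Big)\le0.04m .$$

So the number discarded exceeds $m/4$ with probability at most $0.16$.

For (d), view the rare samples as edges of a bipartite multigraph. The expected number of cycles is at most $\sum_{\ell\ge2}(m/M)^\ell<0.01$. If there are none, set $g=0$ at a root of each tree and solve the equations along the edges. A vertex at depth $\ell$ then has $g_j^2$ at most $\ell$ times the number of negative edges on its path to the root. The expected number of directed paths of length $\ell$ is at most $2m(m/M)^{\ell-1}$. Hence

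$$\mathbb E\big[\|g\|^2;\ \text{no cycles}\big]\le2\theta m\sum_{\ell\ge1}\ell^2\,100^{1-\ell}\le3\theta m .$$

By Markov's inequality, (d) fails with probability at most $0.02$. This proves the claim. Fix such a sample, and fix any $k$ and $C$.

*3) Few landmarks:* Suppose $k\le k_0$. By (a), at least half of the types of each sign occur in no landmark. For fixed $(i,j)$, all points $\{a,i,j\}$ with these types have the same kernel values at the landmarks. They receive the same prediction, so $\mathrm{err}(f)\ge\theta\rho/2$. From now on, let $k>k_0$.

*4) A cheap fit to the sample:* Define

$$\chi=\psi(\{0\})-t\psi(\emptyset)=se_{\{0\}},\qquad\chi_j=\psi(\{0,j\})-t\psi(\{0\})=ts\,e_{\{j\}}+s^2e_{\{0,j\}},$$

$$w_0=2\psi(\emptyset)+\frac{4\|g\|}{ts^2}\chi-\frac4{s^2}\sum_jg_j\chi_j .$$

On a rare training sample, $w_0$ takes the value $t^3(2-4g_i-4g_j)=2t^3y$. On $\{0,j\}$ it takes the value $2t^2+4\|g\|-4g_j\ge1$. On $\emptyset$ and $\{0\}$ its value is at least $2t$. So all training margins are at least 1.

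By orthogonality, $\|w_0\|^2\lesssim\theta m$. The coefficient of $\psi(\{0,j\})$ in $w_0$ is $O(|g_j|)$, and those of $\psi(\emptyset)$ and $\psi(\{0\})$ are $O(1+\sqrt M\|g\|)$. Spread each coefficient evenly over the copies of its landmark. By (b), the resulting coefficient vector has $\|\mu\|^2\lesssim\theta mM/k$. Proposition 1(3) gives

$$\Omega(w)\lesssim\theta m(M/k)^p. \tag{6}$$

*5) The classifier is nearly constant on rare points:* Write $w_R=\langle w,e_R\rangle$, and let $n_R$ be the number of landmarks containing $R$. Since $\langle u,\psi(S)\rangle^2\le\sum_{R\subseteq S}u_R^2$, we have $T\preceq\operatorname{diag}(n_R)$. The $p$th power is operator monotone [10], so $T^p\preceq\operatorname{diag}(n_R^p)$, where $0^0=1$.

Let $\pi$ be either the law of a negative test point or the uniform law on $\mathcal D$. Put $\pi_R=\pi\{S:R\subseteq S\}$ and $f_0=b+t^3w_\emptyset$. Apply Proposition 1(2) with $u_\emptyset=0$ and $u_R=\pi_R\operatorname{sign}(w_R)$ otherwise. This gives

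$$\big(\mathbb E_\pi|f-f_0|\big)^2\le\Big(\sum_{R\ne\emptyset}\pi_R|w_R|\Big)^2\le\Omega(w)\sum_{R\ne\emptyset}\pi_R^2n_R^p .$$

Sets $R$ containing a vertex have $\pi_R\lesssim1/M$ and $n_R\le2k/M$, and their $\pi_R$ sum to 6. They contribute $O((k/M)^p/M)$ to the last sum. The remaining sets with $\pi_R>0$ are single types, for which $\pi_R\lesssim1/L$. By (a) and concavity, they contribute $O((\rho k/L)^p/L)$. Using (6) and then (5),

$$\big(\mathbb E_\pi|f-f_0|\big)^2\lesssim\theta\frac mM+\theta\frac mL\Big(\frac{\rho M}L\Big)^p\lesssim\theta .$$

Fix $\theta<1/1600$ so small that $\mathbb E_\pi|f-f_0|\le1/4$. Under either choice of $\pi$, we then have $|f-f_0|<1/2$ with probability at least $1/2$.

*6) The error:* If $f_0\ge1/2$, then $f>0$ on half of the negative class, so $\mathrm{err}(f)\ge\theta\rho/2$. If $f_0<1/2$, then at least $m/8>200\theta m$ samples of $\mathcal D$ have $f<1$. By (c) and Proposition 1(4), $f$ is positive on the entire support, so $\mathrm{err}(f)=\theta\rho$. □

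*Corollary 1:* Let $p,B,n$ be as in Theorem 2, and use $B^2\le k\le n/2$ uniform landmarks. Taking the supremum over kernels bounded by one and distributions with margin $1/B$,

$$\inf_{C>0}\ \sup\ \mathbb E\,\mathrm{err}(f)\asymp B^2/k+\epsilon_p .$$

*Proof:* Theorem 1 gives the upper bound, and Theorem 2 gives the term $\epsilon_p$ of the lower bound. For the term $B^2/k$, use the same construction with $\rho=L/(200k)$. Step 3 requires only event (a), and gives error at least $\theta\rho/2$ with probability at least $0.99$. □

*Choice of the bandwidth:* For RSVM, Theorem 2 also holds simultaneously for all bandwidths in any fixed compact subinterval of $(0,\infty)$, with constants depending on that interval. Indeed, events (a)–(d) do not involve the bandwidth. In step 4, multiply $w_0$ by $t^{-3}$. In step 6, use $t^{12}(k+1)\le G\le k+1$ in place of Proposition 1(4), and decrease $\theta$ accordingly.

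## V. Semisupervised Landmark Selection

One might hope to repair RSVM by removing duplicate landmarks, sampling by leverage scores, or consulting some labels. We allow all of these. A *selection rule* sees the training inputs, adaptively queries some labels, and returns a nonempty finite list of training inputs with arbitrary repetitions. It may be randomized and may know the input distribution. The SVM is then trained on all $n$ labels.

*Theorem 3:* Fix $p\in(0,1]$ and let $n$ be sufficiently large. For every selection rule that queries at most $n^{(1+p)/(1+2p)}$ labels, there is a distribution on a unit sphere of dimension $O(n)$, with margin $1/13$ for the linear kernel, such that with probability at least $1/3$,

$$\mathrm{err}(f)\gtrsim n^{-\frac{1+p}{1+2p}}(\log n)^{-\frac p{1+2p}}\qquad\text{for all }C>0 .$$

*Proof:* Choose a large constant $K_0$ and then a much larger constant $K$. Set

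$$N=4\Big\lceil Kn^{\frac{1+p}{1+2p}}(\log n)^{\frac p{1+2p}}\Big\rceil,\qquad m=n/N,\qquad M=\lceil K_0m\log n\rceil,\qquad r=\lceil2\log_2n\rceil .$$

Both $m$ and $N/M$ grow at least as a positive power of $n$, and

$$mM/N\le\zeta:=m(M/N)^p\le2K_0/K .$$

*1) The distribution:* Let $e_0,\dots,e_N$ be orthonormal and orthogonal to $\mathbb R^M$. The input is

$$x=\sqrt{17/18}\,e_0+(e_l+\xi)/6,$$

where the *group* $l$ is uniform in $\{1,\dots,N\}$ and $\xi$ is an independent uniform unit vector of $\mathbb R^M$. Then $\kappa\ge11/12$. The label is $-1$ exactly on one group $l^*$. The vector $\sqrt{18/17}\,e_0-12e_{l^*}$ gives margin $1/13$. We draw $l^*$ uniformly and fix it by averaging at the end.

*2) A typical sample:* Let $I_l$ be the set of training indices in group $l$, and put $g_l=\sum_{i\in I_l}\xi_i$. Write $P_U$ for the orthogonal projection onto $U$. The following events hold with probability $1-o(1)$.

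- (a) $m/2\le|I_l|\le2m$ for every $l$.
- (b) $|\langle g_l,\xi_i\rangle-\mathbf 1[i\in I_l]|\le1/20$ for all $i,l$, and $\|\sum_lg_lg_l^\top\|_{\rm op}\lesssim mN/M$.
- (c) For every $r$-dimensional subspace $U\subseteq\mathbb R^M$, fewer than $N/4$ samples have $\|P_U\xi_i\|^2\le r/(64M)$.
- (d) No $N/4$ groups have all their vectors $\xi_i$ in a common open hemisphere.

Event (a) follows from Chernoff's inequality. Condition on group memberships satisfying it. A uniform unit vector is sub-Gaussian with variance proxy $1/M$. Conditioning on $\xi_i$ shows that each scalar inequality in (b) fails with probability at most $2e^{-M/(1600m)}$, and a union bound applies for large $K_0$. The $g_l$ are independent and sub-Gaussian with variance proxy $2m/M$. The usual net bound [11] shows that their matrix has norm $O(\sqrt{m/M}(\sqrt N+\sqrt M))$ with probability $1-o(1)$. This proves (b).

For (c), a fixed $U$ satisfies $\Pr[\|P_U\xi\|^2\le\beta r/M]\le(e\beta)^{r/2}$ for $\beta<1$ [12]. With $\beta=1/16$, the probability that $N/4$ samples satisfy this inequality is at most $(n2^{-r})^{N/4}\le2^{-rN/8}$. The orthonormal $r$-frames have a net of size at most $(17\sqrt M)^{Mr}$ that approximates each column within $1/(8\sqrt M)$. Passing to the net changes $\|P_U\xi\|$ by at most $\frac18\sqrt{r/M}$. A union bound proves (c), since $N/(M\log M)\to\infty$.

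For (d), Wendel's theorem [13] states that $j$ uniform points lie in a hemisphere with probability $2^{1-j}\sum_{i<M}\binom{j-1}i$. Any $N/4$ groups contain at least $n/8$ samples. So the failure probability is at most $2^{N+1}n^M2^{-n/8}=o(1)$.

*3) The landmarks:* Run the rule with every query answered by $+1$. This run is independent of $l^*$. It agrees with the true run unless a sample of group $l^*$ is queried, which has probability $o(1)$.

Let $q_l$ count the landmarks in group $l$. Call the $N/2$ groups with the largest counts *heavy*, breaking ties by index, and call the others *light*. Let $q$ be the smallest heavy count. The group $l^*$ is light with probability $1/2$. We show that, apart from a further $1\%$ of the choices of $l^*$,

$$|\langle w,e_l\rangle|<3\qquad\text{for every light }l\text{ and every }C. \tag{7}$$

If $q=0$, these inner products vanish because $w$ lies in the span of the landmarks. So let $q>0$. Write $\mathbb E_l$ for the average over the landmarks of group $l$, and $\sum'$ for a sum over heavy groups. Define

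$$\bar x=\tfrac2N{\sum}'\mathbb E_l\,x,\qquad\bar\xi=\tfrac2N{\sum}'\mathbb E_l\,\xi,\qquad Q={\sum}'\mathbb E_l(\xi-\bar\xi)(\xi-\bar\xi)^\top .$$

By (c), the matrix $\sum'\mathbb E_l\,\xi\xi^\top$ has trace at least $rN/(256M)$ on every $r$-dimensional subspace. It therefore has fewer than $r$ eigenvalues below $N/(256M)$. The matrix $Q$ differs from it by rank at most one, so $Q$ has at most $r$ such eigenvalues. Let $U$ be the span of their eigenvectors.

By (b), the average of $\|P_Ug_l\|^2$ over $l$ is $O(rm/M)=O(1/K_0)$. For large $K_0$, we thus have $\|P_Ug_{l^*}\|\le1/20$ for $99\%$ of the choices of $l^*$. For such a choice, put $g=g_{l^*}-P_Ug_{l^*}$, and let $h\in U^\perp$ solve $Qh=g$. Events (a) and (b) give $\|g\|^2\le3m$, so $\langle h,Qh\rangle\lesssim mM/N$. Now set

$$w_1={\sum}'\mathbb E_l\big[\langle h,\xi-\bar\xi\rangle x\big]=\tfrac16\Big(g+{\sum}'\beta_le_l\Big),\qquad\beta_l=\mathbb E_l\langle h,\xi-\bar\xi\rangle .$$

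Since $\sum'\beta_l^2\le\langle h,Qh\rangle\lesssim\zeta$, every $|\beta_l|$ is at most $1/20$ for large $K$. Hence $36\langle w_1,x_i\rangle$ is within $3/20$ of $\mathbf 1[i\in I_{l^*}]$. Also $\langle\bar x,x_i\rangle\in[0.9,1]$. It follows that $w_0=4\bar x-288w_1$ has all training margins at least 1.

We have $\|w_0\|^2\lesssim m$. A landmark in a heavy group $l$ enters $w_0$ with coefficient $(8/N-288\langle h,\xi-\bar\xi\rangle)/q_l$, so $\|\mu\|^2\lesssim mM/(Nq)$. Proposition 1(3) gives $\Omega(w)\lesssim\zeta/q^p$. For light $l$, Jensen's inequality gives $\langle e_l,T^pe_l\rangle\le\langle e_l,Te_l\rangle^p\le q^p$. By Proposition 1(2), $\langle w,e_l\rangle^2\lesssim\zeta$. This proves (7) for large $K$.

*4) The error:* All the conditions above hold together with probability at least $0.49-o(1)$. Write

$$f(x)=f_0+\langle w,e_l\rangle/6+\langle w,\xi\rangle/6 .$$

If $f_0\ge1/2$, then (7) shows that every negative point with $\langle w,\xi\rangle\ge0$ is misclassified. Thus $\mathrm{err}(f)\ge1/(2N)$.

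If $f_0<1/2$, then by (d) more than $N/4$ light groups contain a sample with $\langle w,\xi_i\rangle\le0$, and such a sample has $f(x_i)<1$. At least $N/4>4m$ of these samples are positive, while there are at most $2m$ negative samples. Proposition 1(4) gives $\mathrm{err}(f)=1/N$. Averaging over $l^*$ completes the proof. □

## VI. Related Methods

### A. Nyström Methods and Reduced SVM

The analyses in [5] and [6] use the kernel norm as the regularizer, which is our case $p=0$. We include that case as a benchmark, and the rate $B^2/n$ of the full kernel SVM is classical [14]. Our contribution concerns $p>0$. Table I adds the error rates to the comparison of kernel maps made in [1].

**TABLE I.** Worst-case expected error under the conditions of Corollary 1

| Method | Kernel map | Order of the error |
|---|---|---|
| LLSVM | $\mathbf K_{rz}\mathbf U_z\Lambda_z^{-1/2}$ | $B^2/k$ |
| Partial whitening | $\mathbf K_{rz}\mathbf U_z\Lambda_z^{-(1-p)/2}$ | $B^2/k+(B^2/n)^{(1+p)/(1+2p)}$ |
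| RSVM | $\mathbf K_{rz}$ | $B^2/k+(B^2/n)^{2/3}$ |

### B. Kernels as Similarity Functions

This is the closest earlier work. Balcan *et al.* [7] studied both the raw and the whitened map. They showed that $O(B^2/\epsilon)$ landmarks preserve separability up to error $\epsilon$, and that whitening also preserves the margin up to a constant factor. Following Balcan and Blum [8], Srebro [9] proved that a kernel used as a similarity function retains a margin of order $\epsilon/B^2$, and that this is tight.

A lower bound on the loss of margin does not bound the error of a trained classifier from below. To our knowledge, Theorems 2 and 3 are the first to separate the error rates of the two SVMs. Theorem 1 shows in turn that squaring the margin does not square the required sample size. The improved guarantees of [15] concern a different algorithm with an $\ell_1$ constraint.

### C. Leave-One-Out Analysis and Memorization

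Bounding leave-one-out errors by dual variables goes back to the radius-margin and span bounds [14] and to Jaakkola and Haussler [16]. The benefit of spectral decay is known from empirical process arguments, such as [17]. Proposition 2 obtains that benefit deterministically from the diagonal dominance in (3), without logarithmic factors.

The Sherman–Morrison step in Theorem 1 is standard for ridge regression [18]. The idea that a minimum-norm classifier may prefer to memorize rare samples appears in Sagawa *et al.* [19]. In our examples, that preference is created by the kernel map.

## VII. Conclusion

We determined the worst-case error of the linearized SVMs between LLSVM and RSVM, in the range of Corollary 1. Up to about $(Bn)^{2/3}$ landmarks, the eigen-decomposition in [1] can be omitted at a constant-factor cost in worst-case error. Beyond that point RSVM stops improving, while LLSVM continues to the rate of the full kernel SVM.

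These statements do not compare the two methods on each individual data set. The examples use dimension growing with $n$, and the lower bounds do not cover landmarks outside the training set, such as $k$-means centroids. It remains open whether such landmarks can replace whitening.
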